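# How Many Parameters Are Needed to Perturb a Smooth Program into a Morse Program?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth program on a ball in $R^n$ with $m$ equality constraints, $1\le m<n$, becomes a Morse program with at most one global solution after almost every linear tilt of the objective and shift of the right hand side. This uses $n+m$ parameters. We determine how many are needed when one family of perturbations must serve all $C^\infty$ programs.

For $C^\infty$ families the answer is $n+1$. The lower bound holds for arbitrary nonlinear perturbations of the objective and the constraints. The upper bound is attained by a polynomial family of tilts and shifts, and it allows any finite number of inequality constraints. For affine families of tilts and shifts the answer is $n+m$, and for families of class $C^q$, with $q$ any finite order, it is $1$.

AMS(MOS) Subject Classification: 90C31, 58K05

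Key Words: Morse programs, Parametric transversality, Optimum value function, Metric entropy

## SIGNIFICANCE AND EXPLANATION

Degeneracy in nonlinear programming is usually removed by perturbing each cost coefficient and each right hand side independently. We ask how many independent quantities are really required. If the perturbation depends on them infinitely differentiably, the required number is one more than the number of variables, and it does not grow with the number of constraints.

## Introduction

Let $B=\{x\in R^n \mid \|x\|^2\le c\}$, where $c>0$. Fujiwara [6] studied the programs

$$(P(u,v)):\qquad \underset{x\in B}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)=v\},$$

where $g:R^n\to R^m$ and $1\le m\le n-1$. We have absorbed his constant $b$ into $g$. Call a program *good* if it is a Morse program with at most one global solution. By [6, Corollary 3 and Theorem B], if $f\in C^2$ and $g\in C^{n-m+1}$, then $(P(u,v))$ is good on an open set of full measure, on which the global optimum value is $C^2$.

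We ask how thin a set of perturbations can replace $R^n\times R^m$. A *family* is a map $\gamma(t)=(u(t),v(t))$ on a nonempty open set $T\subseteq R^k$, $k\ge1$. It is *universal* if, for all $f,g\in C^\infty$, the program $(P(\gamma(t)))$ is good for almost every $t$. We prove three theorems.

* **Theorem A.** Every $C^\infty$ family with $k\le n$ leaves some $C^\infty$ program non-Morse on a nonempty open set of parameters. Arbitrary nonlinear $C^\infty$ perturbations with $k\le n$ parameters also fail: for some $C^\infty$ program, the perturbed program is not good on such a set.
* **Theorem B.** There are polynomial families with $k=n+1$ for which, under the smoothness assumptions of [6], the program is Morse almost everywhere and its optimum value is $C^2$ on an open dense set. For data of class $C^{2(n+1)^2}$ the program is good almost everywhere. Any finite number of inequality constraints may be added.
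* **Theorem C.** For every finite $q$ there is a universal $C^q$ curve. Thus $C^\infty$ cannot be replaced by any finite order of smoothness of the family in Theorem A.

Genericity under tilts and shifts goes back to Spingarn and Rockafellar [14] and Fujiwara [5]. The semialgebraic theory of Drusvyatskiy, Ioffe and Lewis [4] also uses all tilts and all shifts, and Fujiwara [7] perturbs in a function space. One parameter is known to suffice in more special situations. Charnes [2] removes degeneracy from linear programs along a polynomial curve. Bolte, Hochart and Pauwels [1] obtain the Mangasarian–Fromovitz condition for definable inequalities by a common shift. A universal family is a nonlinear version of a probe in the sense of [11]. We know of no earlier determination of its least dimension.

Three counting ideas are borrowed. Lemma 6 is a multijet dimension count of the usual kind [8]. Proposition 9 compares the numbers of Taylor coefficients of functions of $n$ and $n+1$ variables, an argument associated with Hilbert's thirteenth problem [9]. Lemma 11 compares metric entropies, as in Kolmogorov's proof of Vitushkin's theorem on superpositions [12].

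## 1. Preliminaries and Notation

Put $N=n+m$, $z=(u,v)$ and $S=\partial B$. A *null* set is a set of Lebesgue measure zero. A variable used as a subscript denotes a partial derivative. Gradients are columns, and $L_{sx}$ is the Jacobian of $L_s$ with respect to $x$. We use the following facts.

**(1.1)** (Sard [13].) The critical values of a $C^r$ map from a $j$-dimensional manifold to $R^e$ form a null set if $r\ge\max\{1,j-e+1\}$. If $j<e$, the whole image is null.

**(1.2)** ($C^1$ cell decomposition [3, Chapter 7].) A semialgebraic subset of $R^a\times R^k$ with finite fibres over $R^a$ is a finite union of graphs of $C^1$ maps defined on $C^1$ submanifolds of $R^a$.

**(1.3)** All derivatives of order at most $r$ of a $C^r$ function vanish at almost every point of its zero set. Indeed, the zeros with nonzero gradient form a hypersurface, and one repeats this argument for the derivatives.

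For $\sigma\ge2$ and $M>0$, let $\mathcal F(\sigma,M)$ consist of the $C^\sigma$ maps from the closed unit ball of $R^{2N}$ to $R^N$ with $C^\sigma$ norm at most $M$. Let $\Delta(F,\delta)$ be the set of points within distance $\delta$ of some $F(y)$ for which the $N$-th (smallest) singular value of $DF(y)$ is at most $\delta$. In the next two facts, $0<\delta\le1$ and $C=C(N,\sigma,M)$.

**(1.4)** (Yomdin [15, Theorem 9.2].) For $F\in\mathcal F(\sigma,M)$, the set $\Delta(F,\delta)$ is covered by $C\delta^{1-N-2N/\sigma}$ balls of radius $\delta$. Hence its volume is $O(\delta^{1-2N/\sigma})$, uniformly in $F$.

**(1.5)** (Kolmogorov and Tikhomirov [12], applied to $(F,DF)$.) The set $\mathcal F(\sigma,M)$ contains a $\delta$-net for the $C^1$ norm with at most $\exp(C\delta^{-2N/(\sigma-1)})$ elements.

**(1.6)** (Hoeffding [10].) The average of $L$ independent random variables with values in $[0,1]$ exceeds its mean by $\varepsilon$ or more with probability at most $\exp(-2\varepsilon^2L)$.

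## 2. Good Programs: Definition and Properties

The upper bounds will be proved for the more general program

$$(R(z)):\qquad \underset{x\in B}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g_i(x)=v_i\ (1\le i\le p),\ \ g_i(x)\le v_i\ (p<i\le m)\}.$$

Here $n\ge2$, the number $m\ge1$ is arbitrary, and $0\le p\le\min\{m,n-1\}$. The case $p=m$ is $(P(z))$. We regard the ball as a fixed inequality constraint, with $g_0(x)=\|x\|^2$.

At a feasible point $x$, let $I(x)\subseteq\{0,\dots,m\}$ be the set of active indices, equalities included. The point is *critical* if the gradient of

$$\mathcal L=f-u^Tx+\sum_{i\in I(x)}\lambda_ig_i$$

vanishes there for some multipliers $\lambda_i$, of either sign.

**Definition.** A program is a *Morse program* if the following hold.

* **(M1)** The active constraint gradients are linearly independent at every feasible point.
* **(M2)** At every critical point, $D^2\mathcal L$ is nondegenerate on the subspace orthogonal to these gradients.
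* **(M3)** At every critical point, each active inequality has a nonzero multiplier.

For $(P(z))$ this is equivalent to (MP1)–(MP3) of [6]. Under (M1), condition (M2) says that the *Kuhn–Tucker matrix* is nonsingular. This is the Jacobian in $(x,\lambda)$ of the system formed by $\nabla\mathcal L=0$ and the active constraints.

Let $\omega(z)$ be the global optimum value. We count it as smooth on an open set where the program is infeasible and $\omega=+\infty$. For $(P(z))$, the next lemma is essentially [6, Lemma 7 and Proposition 8].

**Lemma 1.** *Let $f,g\in C^r$, $r\ge2$, and let $(R(z_0))$ be Morse. Then $(R(z))$ is Morse for $z$ near $z_0$. Its critical points form finitely many disjoint $C^{r-1}$ branches $x^j(z)$, with constant active sets and $C^{r-1}$ multipliers. The corresponding objective values $w^j$ are $C^r$, and*

$$\omega=\min_jw^j,\qquad \nabla w^j=-(x^j,\lambda^j_1,\dots,\lambda^j_m),\tag{2.1}$$

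*where inactive constraints have multiplier zero. In particular, the good parameters form an open set on which $\omega$ is $C^r$.*

*Proof.* The implicit function theorem gives a locally unique branch through each critical point of $(R(z_0))$, and (M2) and (M3) persist on it.

Suppose $z_\alpha\to z_0$ and $x_\alpha$ is feasible for $z_\alpha$. Pass to a subsequence with $x_\alpha\to x$ and constant active set $I'$. Then $I'\subseteq I(x)$, so (M1) holds at $x_\alpha$ for large $\alpha$. If the $x_\alpha$ are critical, their multipliers converge. Hence $x$ is critical, and (M3) forces $I'=I(x)$. Thus $x_\alpha$ eventually lies on the branch through $x$.

This proves that there are finitely many branches and no other critical points. Differentiating $w^j$ gives (2.1). At a feasible good parameter, one $w^j$ is strictly smaller than the others. Q.E.D.

## 3. Equality Constraints on a Ball: Lower Bounds

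In this section $1\le m\le n-1$ and $d=n-m$. We write $x=(x',x'')\in R^d\times R^m$, and similarly for $u$.

**Proposition 2.** *No affine family with $k<n+m$ is universal.*

*Proof.* After absorbing one value of the family into $f$ and $g$, we may assume that it passes through $0$ and lies in a hyperplane $\alpha^Tu+\beta^Tv=0$.

If $\alpha=0$, let $g$ be a linear map onto $\beta^\perp$. Then (M1) fails at all small points of the hyperplane.

Otherwise, rotate $R^n$ and scale the equation so that $\alpha=e_1$. Take

$$g(x)=x'',\qquad f(x)=-x_1\beta^Tx''+\tfrac12(x_2^2+\dots+x_d^2).$$

For $(u,v)$ in the hyperplane, the objective on the feasible set does not depend on $x_1$. For small $(u,v)$ there is therefore a segment of global solutions. Q.E.D.

We now allow arbitrary perturbations. A *scheme* is a pair of $C^\infty$ maps $\phi:R^n\times T\to R$ and $\psi:R^n\times T\to R^m$, where $T\subseteq R^k$ is open and nonempty. It defines

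$$(Q(t)):\qquad \underset{x\in B}{\text{minimize}}\ \{f(x)+\phi(x,t)\ \text{ subject to }\ g(x)+\psi(x,t)=0\}.$$

A $C^\infty$ family is the scheme $\phi=-u(t)^Tx$, $\psi=-v(t)$. Below, locally defined data are extended to $R^n$ by cutoff functions.

**Lemma 3.** *Let $k\le n$, and suppose $\operatorname{rank}\psi_t<m$ throughout $\operatorname{int}B\times T$. Then there are $f,g\in C^\infty$ for which (M1) fails on a nonempty open subset of $T$.*

*Proof.* Fix $t_0\in T$. Near $x=0$ put $\tau(x)=t_0+(x_1,\dots,x_k)$ and $g(x)=-\psi(x,\tau(x))$. Then $x$ is feasible for $t=\tau(x)$, and the constraint Jacobian there is $-\psi_tD\tau$, of rank less than $m$. The map $\tau$ is open. Q.E.D.

In the remaining case we prescribe a value function and realize it at two different places in the ball.

**Lemma 4.** *Let $k\le n$, and suppose $\operatorname{rank}\psi_t=m$ somewhere in $\operatorname{int}B\times T$. Then there are $f,g\in C^\infty$ for which $(Q(t))$ has exactly two global solutions on a nonempty open subset of $T$.*

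*Proof. Step 1: reduction to a slice.* Put $y=(x,\lambda)$ and

$$L(y,t)=\phi(x,t)+\lambda^T\psi(x,t).$$

On the open set where $x\in\operatorname{int}B$ and $\operatorname{rank}\psi_t=m$, choose $(y_0,t_0)$ at which the rank $\rho$ of $L_{ty}$ is largest. This rank is then locally constant, and $m\le\rho\le k$. Assume $t_0=0$.

Split the coordinates as $t=(s,s')$, with $s\in R^\rho$, so that $L_{sy}=(L_{sx},\psi_s^T)$ has rank $\rho$. Its rows span those of $L_{ty}$, so $\psi_s$ has rank $m$. For the same reason, $L_{s'}$ is locally constant on the fibres of the submersion $(y,t)\mapsto(t,L_s)$. Hence, near $(y_0,0)$,

$$L_{s'}=H(t,L_s)\tag{3.1}$$

for a $C^\infty$ map $H$. In Steps 2 and 3 we set $s'=0$ and omit it.

*Step 2: two branches.* Evaluate derivatives at $(y_0,0)$. Let $\Pi$ be the orthogonal projection of $R^\rho$ onto $V=\ker\psi_s$. Since $L_{sy}$ is onto and $\Pi\psi_s^T=0$, the map $\Pi L_{sx}:R^n\to V$ is onto. Its kernel has dimension

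$$n-\rho+m\ \ge\ m=\dim V^\perp .$$

This is where $k\le n$ is used. It gives an injective linear map $\Xi:R^\rho\to R^n$ with $\Pi L_{sx}\Xi=-\Pi$: use the negative of a right inverse on $V$, and inject $V^\perp$ into the kernel. Since $\psi_s^T$ has range $V^\perp$, there is a matrix $\Lambda$ with

$$L_{sx}\Xi+\psi_s^T\Lambda=-\mathrm{Id}.$$

Let $w(s)$ be a quadratic function with $\nabla w(0)=L_s(y_0,0)$ and $D^2w=L_{ss}(y_0,0)-\mathrm{Id}$. Consider the equation

$$L_s(y,s)=\nabla w(s).\tag{3.2}$$

As $\rho<n+m$, there is a nonzero $\dot y\in\ker L_{sy}$. Its $x$-component is nonzero, because $\psi_s^T$ is injective. Substitute

$$y=y_0+(\Xi s,\Lambda s)+\eta\dot y+\zeta,\qquad \eta\in R,\quad\zeta\in(\ker L_{sy})^\perp .$$

The implicit function theorem solves (3.2) for $\zeta(s,\eta)$, and our choices give $D\zeta(0,0)=0$.

Take $\eta=0$ and one small $\eta\ne0$. We obtain two solutions $y^i(s)=(x^i(s),\lambda^i(s))$ of (3.2), $i=1,2$, in the neighborhood of Step 1. The points $x^1(0)$ and $x^2(0)$ are distinct, each $Dx^i(0)$ is injective, and each matrix

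$$M_i=L_{ss}(y^i(0),0)-D^2w$$

is positive definite. Differentiating (3.2) gives, at $(y^i(0),0)$,

$$L_{sx}Dx^i+\psi_s^TD\lambda^i=-M_i.\tag{3.3}$$

*Step 3: the data.* Near $x^i(0)$ choose a $C^\infty$ map $\tau$ with $\tau(x^i(s))=s$, and define

$$g(x)=-\psi(x,\tau(x)),\qquad f(x)=w(\tau(x))-\phi(x,\tau(x))+K\|x-x^i(\tau(x))\|^2 .$$

For the parameter $s$, the point $x^i(s)$ is feasible and has objective value $w(s)$. The constraint Jacobian there is $-\psi_sD\tau$, of rank $m$. With $\lambda=\lambda^i(s)$, the Lagrangian is

$$w(\tau(x))-L(x,\lambda,\tau(x))+L(x,\lambda,s)+K\|x-x^i(\tau(x))\|^2 .$$

By (3.2), its gradient vanishes at $x^i(s)$. At $s=0$, its Hessian on a vector $\xi$, with $\theta=D\tau\,\xi$, is

$$-\theta^TM_i\theta-2\theta^TL_{sx}\xi+2K\|\xi-Dx^i\theta\|^2.\tag{3.4}$$

Vectors tangent to the feasible set satisfy $\psi_s\theta=0$. If such a vector $\xi\ne0$ also satisfies $\xi=Dx^i\theta$, then (3.3) reduces (3.4) to $\theta^TM_i\theta>0$. By compactness of the unit sphere, (3.4) is positive definite on the tangent space for large $K$. Thus both $x^i(0)$ are nondegenerate local minima of $(Q(0))$.

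Extend $f$ and $g$ to $R^n$. Choose disjoint small balls about the two points, in each of which the center is the only minimizer. Add to $f$ a large multiple of a nonnegative $C^\infty$ function that vanishes near the centers and equals $1$ outside these balls. Then $x^1(0)$ and $x^2(0)$ are the only global solutions of $(Q(0))$.

*Step 4: leaving the slice.* By the implicit function theorem, the two critical points and their multipliers continue to branches $\hat y^i(t)$ for all small $t$. Let $w^i(t)$ be their objective values. As $t\to0$, global solutions of $(Q(t))$ can accumulate only at the $x^i(0)$. For small $t$ they therefore lie on these branches.

We have $w^i(s,0)=w(s)$ and $\nabla w^i(t)=L_t(\hat y^i(t),t)$. By (3.1), both functions solve

$$w^i_{s'}=H(t,w^i_s).$$

Their difference $\delta$ therefore solves a linear system $\delta_{s'}=C(t)\delta_s$ with smooth coefficients, and $\delta(s,0)=0$. So $\delta$ is constant along each vector field

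$$\frac{\partial}{\partial s'_j}-\sum_lC_{jl}(t)\frac{\partial}{\partial s_l}.$$

The successive flows of these fields carry the slice $s'=0$ over a neighborhood of $0$. Hence $w^1=w^2$ near $0$. Q.E.D.

For tilts and shifts, the Morse property itself fails.

**Lemma 5.** *Let $\gamma=(u,v)$ be a $C^\infty$ family with $k\le n$, and suppose $Dv$ has rank $m$ somewhere. Then there are $f,g\in C^\infty$ for which $(P(\gamma(t)))$ violates (M2) on a nonempty open subset of $T$.*

*Proof.* Shrink $T$ so that $Dv$ has rank $m$, $D\gamma$ has constant rank, and $\gamma(T)$ is a manifold on which $v$ and at most $d$ coordinates of $u$ form a chart. After permuting coordinates, $\gamma(T)$ lies in a graph $u''=h(u',v)$, where $h$ depends only on the chart coordinates. In this proof write $y=u'$ and $U(y,v)=(y,h(y,v))$.

We first choose a base point $(y_0,v_0)$ coming from $\gamma(T)$, an index $j$, a unit vector $\theta\in R^d$, and smooth scalar functions $w(y,v)$ and $\zeta(y,v)$. We require that

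$$G=w_{yy}-\zeta\,(h_j)_{yy}$$

be singular near the base point, and that $\ker G=R\theta$ and $\theta^T\zeta_y\ne0$ at the base point. Write $\eta=\theta^T(y-y_0)$.

If $h_{yy}\equiv0$, choose the base point, $j$ and $\theta$ arbitrarily, and take $w=\frac12(\|y-y_0\|^2-\eta^2)$ and $\zeta=\eta$.

Otherwise choose them so that $a=\theta^T(h_j)_{yy}\theta\ne0$ at the base point, and take

$$w=\tfrac12(\|y-y_0\|^2-\eta^2)+\tfrac16\eta^3.$$

At the base point and $\zeta=0$, the function $\det G$ vanishes. Its derivative in $\zeta$ is $-a$, and its derivative in the direction $\theta$ is $1$. Solving $\det G=0$ for $\zeta$ gives the required function.

Now put

$$X(y,v)=\big(w_y-\zeta\,(h_j)_y,\ \zeta e_j\big)\in R^d\times R^m.$$

Direct calculation, followed by differentiation in $y$, gives

$$U_y^TX=w_y,\qquad U_y^TX_y=G.\tag{3.5}$$

At the base point $X_y$ is injective, because a vector in its kernel lies in $\ker G=R\theta$ and is orthogonal to $\zeta_y$. Add an affine map $b(v)$ to $X$ so that $X$ becomes a local diffeomorphism sending the base point to $0$. Add $U^Tb(v)$ to $w$, so that (3.5) still holds with the same $G$.

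Define $f$ and $g$ near $0$ by

$$g(X(y,v))=v,\qquad f(X(y,v))=U^TX-w.$$

For the parameter $(\bar u,v)$ with $\bar u=U(\bar y,v)$, the feasible set near $0$ is parametrized by $X(\cdot,v)$. In this chart the objective is $(U-\bar u)^TX-w$, and by (3.5) its gradient is $X_y^T(U-\bar u)$. Hence $\bar y$ is a critical point whose Hessian is the singular matrix $G^T$. This applies to every $\gamma(t)$ near the base point. Q.E.D.

Lemmas 3, 4 and 5 give the lower bound.

**Theorem A.** *Let $1\le m\le n-1$ and $k\le n$.*

*(a) For every $C^\infty$ scheme there are $f,g\in C^\infty$ and a nonempty open set $T_0\subseteq T$ such that either $(Q(t))$ violates (M1) for all $t\in T_0$, or it has exactly two global solutions for all $t\in T_0$.*

*(b) For every $C^\infty$ family $\gamma$ there are $f,g\in C^\infty$ and a nonempty open set $T_0\subseteq T$ such that $(P(\gamma(t)))$ is Morse for no $t\in T_0$.*

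**Remark 1.** Part (b) holds for $(R(z))$ as well. Apply it to the equalities, or to one inequality treated as an equality if $p=0$. Take the other $g_i$ to be large negative constants, and shrink $T_0$.

**Remark 2.** Smoothness of the optimum value on an open set of full measure can fail too. Let $\gamma$ be an immersion satisfying the hypotheses of Lemma 5, so that $\rho=k$ in Lemma 4. Take a Cantor set containing $0$ which has positive measure in every neighborhood of $0$. Let $\chi$ be a $C^\infty$ function that is flat on this set and has a simple zero in every gap.

Construct the second branch in Lemma 4 from $w+\chi(s_1)$ in place of $w$. Near $0$ the optimum value is then $w+\min\{0,\chi(s_1)\}$. It is not $C^1$ in any neighborhood of a point whose first coordinate lies in the Cantor set.

## 4. Equality and Inequality Constraints: Polynomial Families

We return to $(R(z))$ and set

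$$k=n+1,\qquad \nu=k(N+1)+1 .$$

Let $\mathcal P$ be the space of polynomial maps $R^k\to R^N$ of degree at most $2\nu-1$.

The usual parametric transversality argument requires the parameter derivative of the critical point equations to be onto. This may fail for $\gamma\in\mathcal P$. We show that, for each $x$, it fails at only finitely many solutions $t$.

**Lemma 6.** *Almost every $\gamma\in\mathcal P$ has the following property. For every $1\le e\le k$, every $e\times N$ matrix $A$ of rank $e$, and every $a\in R^e$, the set*

$$\Sigma(A,a)=\{t \mid A\gamma(t)=a,\ \operatorname{rank}AD\gamma(t)<e\}$$

*has fewer than $\nu$ points.*

*Proof.* The values and first derivatives of $\gamma\in\mathcal P$ at distinct points $t_1,\dots,t_\nu$ can be prescribed freely, using affine multiples of the polynomials $\prod_{i\ne j}\|t-t_i\|^2$.

The $e\times k$ matrices of rank less than $e$ form finitely many manifolds of codimension at least $k-e+1$. So the conditions $t_1,\dots,t_\nu\in\Sigma(A,a)$ define finitely many manifolds of codimension at least $\nu(k+1)$ in the space of all $(\gamma,A,a,t_1,\dots,t_\nu)$ with the $t_i$ distinct.

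The variables other than $\gamma$ number $e(N+1)+\nu k<\nu(k+1)$. These manifolds therefore have dimension less than $\dim\mathcal P$, and their projections to $\mathcal P$ are null. Q.E.D.

**Lemma 7.** *Let $\gamma$ have the property of Lemma 6. Let $Y$ be a $C^1$ manifold of dimension $j$, with $1\le j\le n$ and $j\le e\le k$. Let $A(y)$ be an $e\times N$ matrix of rank $e$ and $a(y)$ a vector in $R^e$, both $C^1$ on $Y$. Then, for almost every $t$, zero is a regular value of*

$$y\mapsto\Phi(y,t)=A(y)\gamma(t)-a(y).$$

*In particular, if $j<e$, this map has no zeros for almost every $t$.*

*Proof.* Apply (1.2) to $\{(A,a,t)\mid \operatorname{rank}A=e,\ t\in\Sigma(A,a)\}$. It follows that $\bigcup_y\Sigma(A(y),a(y))$ is a countable union of Lipschitz images of subsets of $R^j$. This set is null, since $j<k$.

The zeros of $\Phi$ at which $\Phi_t$ is onto form a $C^1$ manifold of dimension $j+k-e\le k$. By (1.1), the critical values of its projection to $R^k$ also form a null set. For $t$ outside both null sets, $\Phi_y$ is onto at every zero. Q.E.D.

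**Proposition 8.** *Almost every $\gamma\in\mathcal P$ has the following property. If $f\in C^2$ and $g\in C^{n-\max\{p,1\}+1}$, then $(R(\gamma(t)))$ is Morse for almost every $t$.*

*Proof.* Choose $\gamma=(u,v)$ as in Lemma 6. Require also that $Dv_J(0)$ be onto for every $J\subseteq\{1,\dots,m\}$ with $1\le|J|\le k$, which excludes only a null subset of $\mathcal P$. Each such $v_J$ is a submersion outside a proper algebraic subset, so it pulls null sets back to null sets.

At a feasible point, let $J=I(x)\setminus\{0\}$. Put $X=S$ if the ball is active, and $X=R^n$ otherwise. There are finitely many pairs $(X,J)$.

*(M1).* If this fails, then $|J|\ge\max\{p,1\}$ and $v_J(t)$ is a critical value of $g_J|_X$. For $|J|\le k$ such $t$ form a null set, by (1.1). If $|J|>k$, choose $J'\subset J$ with $k$ elements and use the fact that $g_{J'}(R^n)$ is null.

*(M2).* Cover the part of $X$ where $g_J|_X$ is a submersion by countably many open sets, on each of which $T_xX\cap\ker Dg_J(x)$ has a $C^1$ basis. Write this basis as the columns of $E(x)$. The critical point equations are

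$$v_J-g_J(x)=0,\qquad E(x)^T(u-\nabla f(x))=0.\tag{4.1}$$

These are $\dim X$ independent affine equations in $z$, with coefficients that are $C^1$ in $x$. By Lemma 7, for almost every $t$ their derivative in $x\in X$ is invertible at every solution.

The derivative of the first block has kernel $\operatorname{range}E(x)$. The second block equals $-E^T\nabla\mathcal L$, so its derivative at a solution is $-E^TD^2\mathcal L$. Hence $E^TD^2\mathcal L\,E$ is nonsingular.

*(M3).* If the ball is active with multiplier zero, then $x\in S$ solves the $n$ equations (4.1) for $(R^n,J)$. If $i\in J$ has multiplier zero, then $x\in X$ solves (4.1) for $(X,J\setminus\{i\})$, together with $v_i-g_i(x)=0$. In either case the number of independent affine equations in $z$ exceeds by one the dimension of the manifold containing $x$, and is at most $k$. Lemma 7 excludes these cases for almost every $t$. Q.E.D.

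**Proposition 9.** *Let $r=2(n+1)^2$. Almost every $\gamma\in\mathcal P$ has the following property. If $f,g\in C^r$, then for almost every $t$, distinct critical points of $(R(\gamma(t)))$ have distinct objective values.*

*Proof.* Put $\beta=\binom{n+r}{n}$. Consider a branch as in Lemma 1, with active set $I$ and value $w$. By (M1), $|I|\le n$. At a parameter $z$, let $\theta$ list the critical point $x$, its multipliers, and the derivatives of orders $1,\dots,r$ at $x$ of $f$ and of the active constraints. The list has at most

$$2n+(n+1)(\beta-1)=(n+1)\beta+n-1$$

entries.

Differentiate the Kuhn–Tucker equations implicitly up to order $r-1$ and use (2.1). This expresses the Taylor polynomial of degree $r$ of $w(z+\cdot)-w(z)$ as $W_I(\theta)$. The map $W_I$ is rational and does not depend on the program. It is defined on the open set of lists with nonsingular Kuhn–Tucker matrix.

For two active sets $I,I'$ and two such lists with $x\ne x'$, put $h=W_I(\theta)-W_{I'}(\theta')$. Then $h_u(0)=x'-x\ne0$. Let $\mathcal K$ be the space of polynomial maps $\kappa:R^k\to R^N$ of degree at most $r$ with $\kappa(0)=0$. Consider the equation

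$$h\circ\kappa=0\quad\text{modulo terms of degree greater than }r.\tag{4.2}$$

Its linearization in $\kappa$ is $\dot\kappa\mapsto Dh(\kappa)\dot\kappa$. One entry of $Dh(\kappa)$ has a nonzero constant term, and so is invertible in the ring of truncated polynomials. The linearization is therefore onto the truncated polynomials without constant term.

Thus (4.2) defines a manifold in the variables $(\theta,\theta',\kappa)$, of codimension

$$\binom{n+1+r}{n+1}-1=(2n+3)\beta-1>2\big((n+1)\beta+n-1\big).$$

The inequality holds because $\beta>r>2n-1$. The manifold therefore has dimension less than $\dim\mathcal K$. Let $\mathcal B\subset\mathcal K$ be the union of the projections of these manifolds over all $I,I'$. It is a $\sigma$-compact null set, and it does not depend on $f$ or $g$.

For each $t$, the Taylor polynomial $\kappa_t$ of degree $r$ of $\gamma(t+\cdot)-\gamma(t)$ depends linearly and surjectively on $\gamma\in\mathcal P$, because $2\nu-1\ge r$. By Fubini's theorem, almost every $\gamma$ satisfies $\kappa_t\notin\mathcal B$ for almost every $t$. Fix such a $\gamma$ which also satisfies Proposition 8.

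Given $f$ and $g$, cover the Morse parameters by countably many neighborhoods as in Lemma 1. For two distinct branches, (1.3) shows that $\kappa_t\in\mathcal B$ at almost every zero of $(w^i-w^j)\circ\gamma$. These zeros therefore form a null set. Q.E.D.

**Theorem B.** *Let $n\ge2$, $m\ge1$ and $0\le p\le\min\{m,n-1\}$. Almost every polynomial map $\gamma:R^{n+1}\to R^{n+m}$ of degree at most $2(n+1)(n+m+1)+1$ has both of the following properties.*

*(a) For all $f\in C^2$ and $g\in C^{n-\max\{p,1\}+1}$, the program $(R(\gamma(t)))$ is Morse on an open set of full measure, and $\omega\circ\gamma$ is $C^2$ on an open dense set.*

*(b) For all $f,g\in C^{2(n+1)^2}$, the program $(R(\gamma(t)))$ is good on an open set of full measure, on which $\omega\circ\gamma$ is $C^2$.*

*Proof.* Apply Lemma 1 and Propositions 8 and 9. Only the last claim of (a) remains. A neighborhood of any Morse parameter is covered by the finitely many relatively closed sets $\{\omega\circ\gamma=w^j\circ\gamma\}$. The union of their interiors is dense in that neighborhood. Q.E.D.

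**Remark 3.** We do not know whether the uniqueness in (b) can be obtained under the smoothness assumptions of (a).

## 5. Finitely Differentiable Families: One Parameter

We now show that Theorem A depends on the infinite differentiability of the perturbation.

**Lemma 10.** *Let $f,g\in C^r$, $r\ge2$. The parameters $z$ for which $(R(z))$ is not good are covered by the critical values of countably many $C^{r-1}$ maps from the closed unit ball of $R^{2N}$ to $R^N$.*

*Proof.* Use the pairs $(X,J)$ of Proposition 8, and put $J^c=\{1,\dots,m\}\setminus J$. If (M1) fails, then $z$ is a critical value of a map

$$(x,u,v_{J^c})\mapsto(u,g_J(x),v_{J^c}),\qquad x\in X.$$

If (M1) holds and (M2) fails, then $z$ is a critical value of a map

$$(x,\lambda,v_{J^c})\mapsto\Big(\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x),\ g_J(x),\ v_{J^c}\Big),\qquad x\in X,$$

where $I$ is the active set. This map has an $N$-dimensional domain. If (M3) fails, then $z$ is in the image of its restriction to some $\{\lambda_i=0\}$, and all values of that restriction are critical.

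Morse parameters with two or more global solutions lie in countably many sets $\{w^i=w^j\}$, $i\ne j$. By (2.1) these are $C^r$ hypersurfaces, so they consist of critical values of their inclusion maps.

All these domains have dimension at most $2N$. Take charts, add dummy variables, cover by countably many closed balls, and rescale. Q.E.D.

**Lemma 11.** *Let $q\ge1$ be an integer and $\sigma=4N^2(q+1)+2$. There is a residual set of curves $\gamma\in C^q([0,1],R^N)$ such that, for every $M$ and every $F\in\mathcal F(\sigma,M)$, the point $\gamma(t)$ is a regular value of $F$ for almost every $t$.*

*Proof.* Fix $M$ and $0<\varepsilon<1/2$. Let $\mathcal U$ be the set of curves $\gamma$ such that, for every $F\in\mathcal F(\sigma,M)$, the set of $t$ for which $\gamma(t)$ is a critical value has measure at most $4\varepsilon$. It suffices to show that $\mathcal U$ has dense interior, since we can then intersect over countably many $M$ and $\varepsilon$.

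Fix a $C^q$ curve $\gamma_0$. Let $\chi$ be a $C^\infty$ function supported in $(0,1)$ and equal to $1$ on $[\varepsilon,1-\varepsilon]$. For a large integer $L$ put $a=L^{-q-1}$ and $\delta=a^{2N}$. Define

$$\gamma(t)=\gamma_0(t)+a\sum_{i=0}^{L-1}\chi(Lt-i)\,\xi_i,$$

where the $\xi_i$ are independent and uniformly distributed in $[0,1]^N$. Then $\|\gamma-\gamma_0\|_{C^q}=O(1/L)$.

Fix $F\in\mathcal F(\sigma,M)$. Let $Y_i$ be the fraction of $[i/L,(i+1)/L]$ on which $\gamma(t)\in\Delta(F,2\delta)$. These variables are independent. Where $\chi(Lt-i)=1$, fact (1.4) bounds the probability that $\gamma(t)\in\Delta(F,2\delta)$ by

$$Ca^{-N}\delta^{1-2N/\sigma}=C\delta^{1/2-2N/\sigma}.$$

This tends to zero, because $\sigma>4N$. So for large $L$, uniformly in $F$, each $Y_i$ has mean at most $3\varepsilon$. By (1.6), the inequality

$$\operatorname{meas}\{t\mid\gamma(t)\in\Delta(F,2\delta)\}\le4\varepsilon\tag{5.1}$$

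fails with probability at most $\exp(-2\varepsilon^2L)$.

The logarithm of the size of the $\delta$-net in (1.5) is

$$O\big(L^{4N^2(q+1)/(\sigma-1)}\big)=o(L).$$

Hence, for large $L$, some choice of the $\xi_i$ gives (5.1) for every $F$ in the net.

Let $\tilde\gamma$ be uniformly within $\delta$ of this $\gamma$. Given $\tilde F\in\mathcal F(\sigma,M)$, choose $F$ in the net within $\delta$ of it in the $C^1$ norm. Whenever $\tilde\gamma(t)$ is a critical value of $\tilde F$, we have $\gamma(t)\in\Delta(F,2\delta)$. Thus $\tilde\gamma\in\mathcal U$, and $\gamma$ is an interior point of $\mathcal U$. Q.E.D.

Lemmas 1, 10 and 11 yield the following.

**Theorem C.** *Let $n,m,p$ be as in Theorem B, let $q\ge1$ be an integer, and put $r=4(n+m)^2(q+1)+3$. There is a residual set of curves $\gamma\in C^q([0,1],R^{n+m})$ such that, for all $f,g\in C^r$, the program $(R(\gamma(t)))$ is good on an open set of full measure. On that set $\omega\circ\gamma$ is $C^q$.*

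**Remark 4.** We do not claim that this value of $r$ is the least possible. For $(P)$ with $m\ge2$, however, $r>q$ is necessary. The construction of Lemma 3, applied to a $C^q$ curve, gives a $C^q$ constraint map that violates (M1) on an interval.

Proposition 2 and Theorems A, B and C, together with [6, Corollary 3] for the identity family, answer the question of the Introduction.

**Corollary 12.** *Let $1\le m\le n-1$. The least number of parameters of a universal family for $(P)$ is:*

| Class of the family | Least number of parameters |
|---|---|
| affine | $n+m$ |
| polynomial, real analytic, or $C^\infty$ | $n+1$ |
| $C^q$, for any fixed finite $q\ge1$ | $1$ |
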